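\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\loose}{\mathit{loose}}

\title{Negotiating in Small Groups: Exact Welfare Guarantees\\ and a Trichotomy for Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Rational agents who trade indivisible resources with side payments reach an allocation with maximal utilitarian social welfare, provided a deal may involve all $n$ of them. We determine how much is lost when a deal may involve at most $k$ agents, for $2\le k<n$ and normalised, monotonic utilities. The worst-case ratio of optimal to negotiated welfare is exactly $k/(k-1)$ for gross substitutes, $1+(n-k)/(n-2)$ for submodular, $(n-1)/(k-1)$ for XOS, and $\lceil (n-1)/(k-1)\rceil$ for subadditive utilities. We then classify all classes of submodular functions that contain the additive ones and are closed under copying a function to other resources. The ratio exceeds $1$ by $0$, by $\Theta(1/k)$, or by $\Theta((n-k)/n)$, and a single function violating gross substitutability forces the last case. Finally, we refute a theorem of Endriss, Maudet, Sadri, and Toni on Lorenz optimal outcomes in 0-1 scenarios and replace it by an approximate guarantee with the best possible constant, $1/\mathrm{e}$.
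\end{abstract}

\section{Introduction}

Agents do not need an auctioneer to improve an allocation of resources. They can meet in groups, exchange some of what they own, and continue until no group finds anything more to agree on. Building on work by \citet{S98}, \citet{EMST} studied where this process ends. If agents are rational and can make side payments, it always ends in an allocation with maximal utilitarian social welfare. If utilities are additive, deals over one resource at a time are enough. In general, however, their \emph{necessity theorems} show that a deal involving the entire society may be indispensable.

A large society cannot expect to arrange such deals. The necessity theorems tell us that it may then miss the optimum, but they do not say by how much, nor for which preferences small groups come close. This paper answers both questions for protocols that admit at most $k$ of the $n$ agents to a deal, with no limit on the number of resources exchanged. Utilities are normalised and monotonic throughout.

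We first determine the worst-case ratio of optimal to negotiated welfare, exactly and for all $2\le k<n$, for the gross substitutes, submodular, XOS, and subadditive classes in the hierarchy of \citet{LLN}. We do the same for utilities with non-negative synergies of bounded order. There is a sharp contrast between the first two classes. To bring the ratio down to $1.01$, groups of $101$ agents suffice under gross substitutes, however large the society. Under submodular utilities, groups of about $99\%$ of the society are needed.

Our main result shows that there is nothing in between. Take any one submodular function that violates gross substitutability, and let every agent but one use a copy of it, the remaining agent being additive. Such societies already exhibit the full loss of the submodular class, up to a constant factor depending on the function. This leads to a \emph{trichotomy} for the classes lying between the additive and the submodular functions that are closed under taking copies.

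We also revisit the one result of \citet{EMST} according to which small deals achieve a fair optimum. Their Theorem~9 states that, in 0-1 scenarios, simple Pareto-Pigou-Dalton deals lead to a Lorenz optimal allocation. We give a counterexample with three agents. What does hold is that the Lorenz curve of the outcome falls short of any other by at most a fraction $1/\mathrm{e}$ of total welfare, and no smaller constant works for all societies.

Within this negotiation framework, the closest earlier results concern exact optimality. \citet{CEM} show that the modular functions form a maximal class for convergence by single-resource deals. \citet{D05} introduces deals among at most $k$ agents under the name of $M(k)$-contracts and studies how many of them are required. Our trichotomy is a quantitative relative of the former result, and also of the theorem of \citet{GS} that gross substitutes form a maximal domain for the existence of equilibrium prices. As to approximation, a factor of $2$ for local optima of submodular functions goes back to \citet{FNW}; this covers the case $k=2$ of our upper bounds for submodular functions and gross substitutes. \citet{FW} obtain a ratio of the same shape as our submodular one for coverage functions over a matroid, when the number of \emph{elements} exchanged is bounded. Guarantees for solutions that no $k$ agents can improve are known for distributed constraint optimisation \citep{PT}, common interest games \citep{FPPM}, and hedonic games \citep{DP}. We borrow the method of averaging over groups from that literature, and credit other borrowed ideas where we use them.

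Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:money} derives the exact ratios, and Section~\ref{sec:necessary} proves the trichotomy. Section~\ref{sec:nomoney} turns to negotiation without money and to Lorenz optimality. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Definitions}

A \emph{scenario} consists of a set $\Ag$ of $n$ agents, a finite set $\Res$ of resources, and a utility function $u_i:2^{\Res}\to\mathbb{R}$ for each agent. All utility functions in this paper are \emph{normalised} ($u(\emptyset)=0$) and \emph{monotonic} ($X\subseteq Y$ implies $u(X)\le u(Y)$). An \emph{allocation} $A$ partitions $\Res$ into bundles $A(i)$. We write $u_i(A)$ for $u_i(A(i))$, and $\sw(A)=\sum_i u_i(A)$ for utilitarian social welfare. We abbreviate $X\cup\{a\}$ and $X\setminus\{a\}$ by $X+a$ and $X-a$.

Given prices $p(a)$ for the resources, let $p(X)=\sum_{a\in X}p(a)$. The \emph{surplus} of a bundle $X$ is $u(X)-p(X)$, and $X$ is \emph{demanded} iff its surplus is maximal.

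\begin{definition}[Classes of utility functions]
A utility function $u$ is
\begin{itemize}
\item additive iff $u(X)=\sum_{a\in X}u(\{a\})$ for all $X$;
\item unit-demand iff $u(X)=\max_{a\in X}u(\{a\})$ for all $X\neq\emptyset$;
\item a gross substitutes function iff, whenever $X$ is demanded and some prices rise, some bundle demanded at the new prices contains all resources of $X$ whose price is unchanged;
\item submodular iff $u(X\cup Y)+u(X\cap Y)\le u(X)+u(Y)$ for all $X,Y$;
\item XOS iff it is the maximum of finitely many additive utility functions;
\item subadditive iff $u(X\cup Y)\le u(X)+u(Y)$ for all $X,Y$;
\item positively $q$-additive iff $u(X)=\sum_{Q\subseteq X,\,1\le|Q|\le q}w_Q$ for some coefficients $w_Q\ge0$.
\end{itemize}
\end{definition}

Additive and unit-demand functions are gross substitutes functions, and the classes from gross substitutes to subadditive form an increasing chain \citep{LLN}. The last class consists of the $q$-additive functions of \citet{CEEM} with non-negative coefficients.

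Gross substitutability is preserved when we restrict attention to a subset of the resources. We use three further published facts about it. Here $\bot$ stands for ``no resource'', so $X+\bot=X-\bot=X$ and $p(\bot)=0$.
\begin{itemize}
\item[(G1)] If $u$ is a gross substitutes function and $a\in X\setminus Y$, there is a $b\in(Y\setminus X)\cup\{\bot\}$ with $u(X)+u(Y)\le u(X-a+b)+u(Y+a-b)$ \citep{FY}.
\item[(G2)] If all agents have gross substitutes functions and $A$ maximises $\sw$, there are non-negative prices at which every agent $i$ demands $A(i)$ \citep{KC,GS}.
\item[(G3)] A submodular $u$ is a gross substitutes function iff, for all $Z$ and distinct $a,b,c\notin Z$,
\[u(Z+a+b)+u(Z+c)\le\max\{u(Z+a+c)+u(Z+b),\ u(Z+b+c)+u(Z+a)\}\]
\citep{RGP}.
\end{itemize}

\subsection{Deal Types and Welfare Ratios}

A \emph{deal} is a pair $(A,A')$ of distinct allocations. It \emph{involves} the agents whose bundles change. It is \emph{individually rational} iff side payments can make all these agents strictly better off at no cost to the others, which is the case iff $\sw(A)<\sw(A')$ \citep[Lemma~1]{EMST}.

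\begin{definition}[Stability]
A deal is $k$-lateral iff it involves at most $k$ agents. An allocation $A$ is $k$-stable iff no $k$-lateral deal $(A,A')$ is individually rational.
\end{definition}

Negotiation by individually rational $k$-lateral deals terminates, because welfare rises with each deal, and its outcome is $k$-stable. Conversely, every $k$-stable allocation is a possible outcome, since it may be the initial allocation. The following number is therefore the best guarantee such a protocol can offer.

\begin{definition}[Welfare ratio]
The welfare ratio $\rho_\C(n,k)$ of a class $\C$ is the least $\rho\ge1$ such that $\sw(A^*)\le\rho\cdot\sw(A)$ for every scenario with $n$ agents and utility functions in $\C$, every $k$-stable allocation $A$, and every allocation $A^*$. It is infinite if there is no such $\rho$.
\end{definition}

For $k=n$ the ratio is $1$. From now on we assume $2\le k<n$.

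\section{Rational Negotiation in Small Groups}\label{sec:money}

In this section we compute the welfare ratios of the classes just introduced. We write $d=n-1$ for the number of potential partners of an agent and $s=k-1$ for the number of partners it can have in one deal. Thus $1\le s<d$.

\subsection{An Example}\label{sec:example}

Consider three unit-demand agents with the following values for single resources:
\begin{center}
\begin{tabular}{lccc}\hline
 & $r_1$ & $r_2$ & $r_3$\\ \hline
agent 1 & 1 & 2 & 0\\
agent 2 & 0 & 1 & 2\\
agent 3 & 2 & 0 & 1\\ \hline
\end{tabular}
\end{center}
Suppose agent $i$ holds $r_i$, so that social welfare is $3$. In a bilateral deal one agent can gain $1$, but only if its partner loses $1$. The allocation is therefore $2$-stable, although a deal among all three agents would double social welfare.

\subsection{Linking Stability and Social Welfare}

Our first lemma reduces upper bounds to an inequality about a single agent. Fix allocations $A$ and $A^*$ and an agent $i$. For $j\ne i$, let $I_j=A(j)\cap A^*(i)$ be what $i$ is due to receive from $j$, and let $K_j=A(i)\cap A^*(j)$ be what it is due to give to $j$. For $S\subseteq\Ag-i$ define
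\[
B_i(S)=\bigl(A(i)\cap A^*(i)\bigr)\ \cup\ \bigcup_{j\in S}I_j\ \cup\bigcup_{j\notin S+i}K_j .
\]
This is the bundle of $i$ after it has settled with the agents in $S$.

\begin{lemma}[Averaging over groups]\label{lem:average}
Let $A$ be $k$-stable. Suppose that for each agent $i$ and a uniformly random set $S$ of $s$ other agents,
\[\Ex\,u_i(B_i(S))\ \ge\ \lambda\,u_i(A^*)+\mu\,u_i(A),\]
where $\lambda>0$. Then $\sw(A^*)\le\frac{1-\mu}{\lambda}\,\sw(A)$.
\end{lemma}

\begin{proof}
For a group $T$ of $k$ agents, obtain $A^T$ from $A$ by moving each resource whose owners under $A$ and $A^*$ both lie in $T$ to its owner under $A^*$. Then $A^T(i)=B_i(T-i)$ for $i\in T$, and no other bundle changes. Choose $T$ uniformly at random. By stability,
\[
0\ge\Ex\bigl[\sw(A^T)-\sw(A)\bigr]=\frac kn\sum_i\bigl(\Ex\,u_i(B_i(S))-u_i(A)\bigr)\ge\frac kn\bigl(\lambda\,\sw(A^*)-(1-\mu)\,\sw(A)\bigr).\qedhere
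\]
\end{proof}

The matching examples all use the same resources. In a \emph{grid scenario} there is one resource $r_{ij}$ for each ordered pair of distinct agents. It belongs to $i$ under $A$ and to $j$ under $A^*$. Agent $i$ evaluates a bundle $X$ only through the sets
\[G=\{j\ne i\mid r_{ji}\in X\}\quad\text{and}\quad L=\{j\ne i\mid r_{ij}\notin X\},\]
which record its gains and losses relative to $A$. We write its utility as $f(G,L)$. Both sets are empty under $A$, and both equal $\Ag-i$ under $A^*$.

\begin{lemma}[Stability in grid scenarios]\label{lem:grid}
Suppose that $f(\emptyset,\emptyset)=1$ and that, for some $\pi\ge0$, we have $f(G,L)\le1+\pi(|G|-|L|)$ whenever $|G\cup L|\le s$. Then $A$ is $k$-stable.
\end{lemma}

\begin{proof}
After a deal involving a group $T$ of at most $k$ agents, the sets $G_i$ and $L_i$ of each $i\in T$ lie in $T-i$. Every resource gained by one agent has been lost by another, so $\sum_{i\in T}|G_i|\le\sum_{i\in T}|L_i|$. The total utility of $T$ is thus at most $|T|$, its value under $A$.
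\end{proof}

\subsection{Subadditive Scenarios and Bounded Synergies}

We begin with the classes for which the two lemmas apply most directly.

\begin{theorem}[XOS, subadditive, and positively $q$-additive scenarios]\label{thm:xos}
The welfare ratio is
\begin{itemize}
\item[(a)] $(n-1)/(k-1)$ for XOS functions;
\item[(b)] $\lceil(n-1)/(k-1)\rceil$ for subadditive functions;
\item[(c)] $\bigl(\binom{n-1}{q}-\binom{n-k}{q}\bigr)\big/\binom{k-1}{q}$ for positively $q$-additive functions if $1\le q<k$, and infinite if $q\ge k$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $u$ be XOS and let the random bundle $B$ contain each resource of a fixed bundle $X$ with probability at least $\lambda$. Considering an additive function below $u$ that agrees with $u$ at $X$ gives
\begin{equation}\label{eq:sample}
\Ex\,u(B)\ge\lambda\,u(X).
\end{equation}
Each resource of $A^*(i)$ lies in $B_i(S)$ with probability at least $s/d$, so Lemma~\ref{lem:average} applies with $\lambda=s/d$ and $\mu=0$. For the lower bound take the XOS function $f(G,L)=\max\{(d-|L|)/d,\ |G|/s\}$. Lemma~\ref{lem:grid} applies with $\pi=0$, and every agent has utility $d/s$ under $A^*$.

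(b) Let $c=\lceil d/s\rceil$. Cover $\Ag-i$ by $c$ sets of size $s$ and apply a uniformly random permutation of $\Ag-i$ to them. Each of the resulting sets $S_1,\dots,S_c$ is uniformly distributed, and the bundles $B_i(S_1),\dots,B_i(S_c)$ cover $A^*(i)$. Hence $u_i(A^*)\le c\cdot\Ex\,u_i(B_i(S))$, and Lemma~\ref{lem:average} applies with $\lambda=1/c$ and $\mu=0$. For the lower bound, round the function used in (a) up to the nearest integer. This preserves subadditivity and the conditions of Lemma~\ref{lem:grid}, and gives utility $c$ under $A^*$.

(c) Let $q\le s$, $\lambda=\binom sq/\binom dq$, and $\mu=\binom{d-s}q/\binom dq$. These are the probabilities that $S$ contains, respectively avoids, $q$ given agents, so $\lambda+\mu\le1$. A set $Q$ of at most $q$ resources lies in $B_i(S)$ with probability at least $\lambda$ if $Q\subseteq A^*(i)$, at least $\mu$ if $Q\subseteq A(i)$, and $1$ if both hold. Summing over $Q$ with weights $w_Q$ gives the hypothesis of Lemma~\ref{lem:average}, and $\rho=(1-\mu)/\lambda$ is the stated value. For the lower bound take
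\[f(G,L)=\Bigl(\rho\tbinom{|G|}q+\tbinom{d-|L|}q\Bigr)\Big/\tbinom dq .\]
The two terms are convex in $|G|$ and $|L|$, respectively, so on $\{0,\dots,s\}$ they lie below their chords. This gives $f(G,L)\le\rho\lambda|G|/s+1-(1-\mu)|L|/s$, and Lemma~\ref{lem:grid} applies with $\pi=(1-\mu)/s$. Utilities under $A^*$ equal $\rho$. If $q\ge k$, use $f(G,L)=W\binom{|G|}k+(d-|L|)/d$ with $\pi=0$ and $W$ arbitrarily large.
\end{proof}

For $q=1$, part (c) gives ratio $1$, in agreement with the convergence theorem for additive scenarios \citep[Theorem~3]{EMST}. By part (b), subadditive agents may lose half of the optimal welfare even when the only deals forbidden are those involving everyone.

\subsection{Submodular Scenarios}

For submodular utilities we can do better by also counting the value of the resources an agent keeps. The recurrence below is similar to one used by \citet{BFNS} to analyse a randomised greedy algorithm.

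\begin{theorem}[Submodular scenarios]\label{thm:submodular}
The welfare ratio of the submodular functions is $1+\dfrac{n-k}{n-2}$.
\end{theorem}

\begin{proof}
Let $\rho=1+(d-s)/(d-1)$ be the stated value. For the upper bound fix $i$, write $u=u_i$, and let $x_t=\Ex\,u(B_i(S))$ for a uniformly random set $S$ of $t$ other agents. We show by induction that, for $0\le t\le d-1$,
\begin{equation}\label{eq:induction}
x_t\ \ge\ \frac td\,u_i(A^*)+\frac{(d-t)(d-t-1)}{d(d-1)}\,u_i(A).
\end{equation}
For $t=0$ this is an equality. Let $|S|=t\le d-2$, $B=B_i(S)$, and $J=B\cap A^*(i)$. For $j\notin S+i$ we have $B_i(S+j)=(B\setminus K_j)\cup I_j$, so submodularity yields
\[u(B_i(S+j))-u(B)\ \ge\ \bigl[u(B\cup I_j)-u(B)\bigr]-\bigl[u(B)-u(B\setminus K_j)\bigr].\]
Sum over the $d-t$ choices of $j$. The sets $I_j$ are disjoint, and together with $B$ they cover $A^*(i)$. By submodularity and monotonicity, the first brackets thus add up to at least $u_i(A^*)-u(B)$. The sets $K_j$ partition $B\setminus J$, so by submodularity the second brackets add up to at most $u(B)-u(J)$. By \eqref{eq:sample}, $\Ex\,u(J)\ge(t/d)\,u_i(A^*)$. Taking expectations and dividing by $d-t$, we obtain
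\[x_{t+1}\ \ge\ \frac{d-t-2}{d-t}\,x_t+\frac{d+t}{d(d-t)}\,u_i(A^*).\]
The coefficient of $x_t$ is non-negative, so we may substitute \eqref{eq:induction}. As $(d-t-2)t+d+t=(d-t)(t+1)$, the result is \eqref{eq:induction} for $t+1$. Now put $t=s$. Lemma~\ref{lem:average} applies with $\lambda=s/d$ and $1-\mu=s(2d-s-1)/(d(d-1))$, and $(1-\mu)/\lambda=\rho$.

For the lower bound, write $[\,\cdot\,]$ for the truth value of a condition and take the grid scenario with
\[f(G,L)=\frac1{d(d-1)}\sum_{j\ne h}\max\bigl\{\rho\,[j\in G],\ [h\notin L]\bigr\},\]
where $j$ and $h$ range over the other agents. This is an average of unit-demand functions, hence submodular. Its value is $1$ under $A$ and $\rho$ under $A^*$. Each summand equals $1+(\rho-1)[j\in G]-[h\in L]+[j\in G][h\in L]$. If $|G\cup L|\le s$, then for each $h\in L$ at most $s-1$ agents $j\ne h$ belong to $G$. Therefore
\[f(G,L)\le1+\frac{(\rho-1)|G|}d-\frac{|L|}d+\frac{(s-1)|L|}{d(d-1)}=1+\frac{\rho-1}d\,(|G|-|L|),\]
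and $A$ is $k$-stable by Lemma~\ref{lem:grid}.
\end{proof}

The ratio falls linearly in $k$, from $2$ for bilateral deals to $1$ for unrestricted ones. In a large society, raising $k$ from two to any other constant has almost no effect on the worst case.

\subsection{Gross Substitutes Scenarios}

An average of gross substitutes functions need not be a gross substitutes function, so the last example is not available for this class. Here the guarantee turns out not to depend on $n$ at all. We decompose a reallocation into single exchanges, following \citet{M96}, and then cut the resulting chains into short pieces, as is done in local search for matchings and matroid intersection \citep[see][]{LSV}. An agent may occur many times in one piece. We deal with this by using equilibrium prices for the group concerned.

\begin{theorem}[Gross substitutes scenarios]\label{thm:gs}
The welfare ratio of the gross substitutes functions is $k/(k-1)$. The same holds for the unit-demand functions.
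\end{theorem}

\begin{proof}
Let $A$ be $k$-stable and let $A^*$ be any allocation. For an agent $i$ put $X=A(i)$ and start with $Y=A^*(i)$. As long as $Y\ne X$, apply (G1), with the roles of $X$ and $Y$ exchanged if $X\subseteq Y$. It provides $a\in(X\setminus Y)\cup\{\bot\}$ and $b\in(Y\setminus X)\cup\{\bot\}$, not both $\bot$, such that
\[u_i(Y)-u_i(Y+a-b)\le u_i(X-a+b)-u_i(X).\]
Record the \emph{step} $\sigma=(i,a,b)$, in which $i$ releases $a$ and takes $b$, and replace $Y$ by $Y+a-b$, which is closer to $X$. Let $g(\sigma)$ be the right-hand side above, and let $m(\sigma)=u_i(X)-u_i(X-a)$. Summing over the steps of all agents gives
\[\sw(A^*)-\sw(A)\le\sum_\sigma g(\sigma)\qquad\text{and}\qquad\sum_\sigma m(\sigma)\le\sw(A).\]
The second inequality holds because submodularity implies $\sum_{a\in X}(u_i(X)-u_i(X-a))\le u_i(X)$.

Every resource that changes hands is released in exactly one step and taken in exactly one step. Hence as many steps release $\bot$ as take $\bot$, and there is a permutation $\tau$ of the steps such that $\tau(\sigma)$ takes what $\sigma$ releases.

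Fix a step $\sigma$, and let $a_j$ be what $\tau^j(\sigma)$ releases, for $0\le j\le k-1$. The agents of these steps belong to some group $T$ of $k$ agents, and $T$ holds every $a_j\neq\bot$ under $A$. By stability, $A$ divides the resources of $T$ optimally among the members of $T$. By (G2), there are non-negative prices for these resources at which every member demands its own bundle. Thus $p(a_0)\le m(\sigma)$, and $g(\tau^j(\sigma))\le p(a_{j-1})-p(a_j)$ for $1\le j\le k-1$. It follows that
\[\sum_{j=1}^{k-1}g(\tau^j(\sigma))\le p(a_0)-p(a_{k-1})\le m(\sigma).\]
Each $\tau^j$ is a permutation, so summing over $\sigma$ yields $(k-1)(\sw(A^*)-\sw(A))\le\sw(A)$. This is the upper bound.

For the lower bound, extend the example of Section~\ref{sec:example} to a cycle of $k+1$ unit-demand agents. Each values its own resource at $1$ and that of its successor at $k/(k-1)$. All other values are $0$, and any further agents own nothing. Suppose a $k$-lateral deal gives exactly $t\ge1$ agents the resource of their successor. As $t\le k$, one of these successors is not among the $t$ agents. It is involved in the deal and ends with utility $0$. So $t\le k-1$, and welfare changes by at most $t/(k-1)-1\le0$. The allocation is thus $k$-stable, while rotating all resources multiplies welfare by $k/(k-1)$.
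\end{proof}

\section{Necessary Deal Sizes}\label{sec:necessary}

The example behind Theorem~\ref{thm:submodular} uses utility functions tailored to $n$ and $k$, and each agent in it cares about the holdings of all others. One might hope that Theorem~\ref{thm:gs} extends, with a weaker bound, to submodular functions that are simple or nearly satisfy gross substitutability. We now show that a single fixed function outside that class rules this out.

\begin{definition}[Copies]
A copy of a utility function $u$ over a set $E$ is a function of the form $X\mapsto u(\{a\in E\mid\iota(a)\in X\})$, where $\iota$ is an injection of $E$ into a finite set of resources. A class is closed under copying iff it contains all copies of its members.
\end{definition}

\subsection{Ties}

We first find prices at which an agent is indifferent between two bundles and strictly prefers them to every other bundle in between. That violations of gross substitutability have witnesses of this kind is known \citep{RGP}; we give explicit prices for completeness.

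\begin{definition}[Ties]
A tie of size $\ell$ for $u$ consists of disjoint bundles $Z$ and $D$ with $|D|=\ell$, a partition of $D$ into non-empty sets $X$ and $Y$, and prices $p$ on $D$, such that the maximisers of $\varphi(Q)=u(Z\cup Q)-p(Q)$ over $Q\subseteq D$ are exactly $X$ and $Y$.
\end{definition}

\begin{lemma}[Existence of ties]\label{lem:ties}
Let $u$ be submodular. If $u$ is not additive, it has a tie of size $2$. If $u$ is not a gross substitutes function, it has a tie of size $3$.
\end{lemma}

\begin{proof}
Given $Z$, let $v_a=u(Z+a)-u(Z)$ and $\alpha_{ab}=u(Z+a)+u(Z+b)-u(Z+a+b)-u(Z)\ge0$. We measure $\varphi$ relative to $\varphi(\emptyset)$.

If $u$ is not additive, then $\alpha_{ab}>0$ for some $Z$ and distinct $a,b\notin Z$. Choose $0<t<\alpha_{ab}$ and set $p(a)=v_a-t$ and $p(b)=v_b-t$. Then $\varphi$ equals $t$ on $\{a\}$ and $\{b\}$, and $2t-\alpha_{ab}<t$ on $\{a,b\}$. This is a tie.

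If $u$ is not a gross substitutes function, then (G3) provides $Z,a,b,c$ with $\alpha_{ab}<\min\{\alpha_{ac},\alpha_{bc}\}$. Choose $t>\alpha_{ab}$ so close to $\alpha_{ab}$ that $t'=2t-\alpha_{ab}$ satisfies $t<t'<\min\{\alpha_{ac},\alpha_{bc}\}$. Set $p(a)=v_a-t$, $p(b)=v_b-t$, and $p(c)=v_c-t'$. Then $\varphi$ equals $t'$ on $\{a,b\}$ and on $\{c\}$. It equals $t$ on $\{a\}$ and $\{b\}$, $t+t'-\alpha_{ac}$ on $\{a,c\}$, and $t+t'-\alpha_{bc}$ on $\{b,c\}$, all of which are below $t'$. Finally, submodularity gives
\[\varphi(\{a,b,c\})\le\varphi(\{a,b\})+\varphi(\{a,c\})-\varphi(\{a\})=2t'-\alpha_{ac}<t'.\]
So $X=\{a,b\}$ and $Y=\{c\}$ form a tie.
\end{proof}

\subsection{Ties along a Graph}

We now place copies of $u$ on the vertices of a graph, with neighbours competing for one resource of the tie. An agent can then switch between its two bundles without loss only if its neighbours switch too. An additive agent supplies a small reward for switching, too small to pay for the losses along the boundary of a group.

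For a set $F$ of vertices in a graph of maximum degree at most $\ell$, let $\partial F$ be the set of edges with exactly one end in $F$, and let $\loose(F)=\sum_{v\in F}(\ell-\deg v)$.

\begin{lemma}[Graph scenarios]\label{lem:graph}
Let $u$ have a tie of size $\ell$, and let $\C$ contain all copies of $u$ and all additive functions. There is a constant $\gamma>0$, depending only on $u$ and the tie, with the following property. Let $V$ be the vertex set of a bipartite graph with $N\le n-1$ vertices and maximum degree at most $\ell$. Let $0<\theta\le1$, and suppose $|\partial F|\ge\theta\cdot\loose(F)$ whenever $|F|\le k-1$. Then
\[\rho_\C(n,k)\ge1+\gamma\,\theta\,\loose(V)/N.\]
\end{lemma}

\begin{proof}
\emph{Prices.} Let $u$ be defined over $E$. Let $M$ be the maximum of $\varphi$ and let $M-\eta$ be its largest value outside $\{X,Y\}$, so $\eta>0$. Each $a\in D$ is missing from one of the two bundles, say $X$. Since $X+a\notin\{X,Y\}$, monotonicity gives $M-p(a)\le\varphi(X+a)\le M-\eta$. Hence $p(a)\ge\eta$. Extend the prices by $p(a)=0$ on $Z$ and $p(a)=u(E)$ on $E\setminus(Z\cup D)$. By monotonicity,
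\begin{equation}\label{eq:surplus}
u(Q)-p(Q)\le\varphi(Q\cap D)\le M\qquad\text{for all }Q\subseteq E.
\end{equation}

\emph{The scenario.} By K\H{o}nig's edge-colouring theorem, we can colour the edges with elements of $D$ so that edges meeting at a vertex have different colours. Each vertex $v$ is an agent using a copy of $u$ on resources $(v,a)$, $a\in E$. If $vw$ is an edge of colour $a$, we identify $(v,a)$ with $(w,a)$ and call this resource \emph{shared}. The other resources $(v,a)$ with $a\in D$ are \emph{loose}; there are $\ell-\deg v$ of them at $v$. The price of $(v,a)$ is $p(a)$. One further agent is the \emph{dealer}. Any remaining agents have utility $0$ for all bundles.

In allocation $A$, vertices on one side of the graph hold their copies of $Z\cup X$, vertices on the other side hold their copies of $Z\cup Y$, and the dealer holds the rest. As $X$ and $Y$ partition $D$, each shared resource goes to exactly one end of its edge. Define $A^*$ in the same way with $X$ and $Y$ exchanged.

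Let $\varepsilon=\theta\eta/\ell\le\eta$. The dealer is additive. It values a loose resource at its price minus $\varepsilon$ if it holds that resource under $A$, and at its price plus $\varepsilon$ otherwise. It values the copies of elements of $E\setminus(Z\cup D)$ at their price, and everything else at $0$. All these values are non-negative.

\emph{Accounting.} In any allocation, let $Q_v$ be the set of $a\in E$ such that $v$ holds $(v,a)$. Call a resource \emph{stray} iff it is not held by a vertex at which it is defined. Social welfare minus the total price of all resources is the sum of
\begin{itemize}
\item a term $u(Q_v)-p(Q_v)$ for each vertex $v$, and
\item a term for each stray resource, namely its value to its holder minus its price. That value is $0$ unless the holder is the dealer.
\end{itemize}
Under both $A$ and $A^*$ all vertex terms equal $M$, and only loose resources have non-zero terms. In passing from $A$ to $A^*$, each loose resource either loses a term $-\varepsilon$ or acquires a term $\varepsilon$. So $\sw(A^*)-\sw(A)=\varepsilon\cdot\loose(V)$. Moreover $0<\sw(A)\le N(u(E)+p(E))$. The lemma follows, with $\gamma=\eta/(\ell(u(E)+p(E)))$, once we know that $A$ is $k$-stable.

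\emph{Stability.} Consider a $k$-lateral deal $(A,A')$. By \eqref{eq:surplus} and the non-negativity of prices, every agent other than the dealer demands its bundle under $A$. A deal without the dealer therefore cannot raise welfare. So assume the dealer is involved, and let $F$ be the set of vertices for which $Q_v\cap D$ changes. Then $|F|\le k-1$.

Let $\beta$ be the number of vertices with $Q_v\cap D\notin\{X,Y\}$ under $A'$, and let $\omega$ be the number of shared resources that are stray under $A'$. Each of these vertices and resources lowers our sum by at least $\eta$. A loose resource at a vertex in $F$ raises it by at most $\varepsilon$. A loose resource at a vertex outside $F$ either stays with that vertex, or stays stray with a term of at most $-\varepsilon$, and so does not raise it. No other term can rise. Hence
\[\sw(A')-\sw(A)\le\varepsilon\cdot\loose(F)-\eta(\beta+\omega).\]
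Now take an edge $vw$ with $v\in F$ and $w\notin F$. If $v$ is not counted by $\beta$, it has switched between $X$ and $Y$. It has then either acquired or given up the resource shared with $w$, while $w$ has done neither. Exactly one of them held this resource before and they cannot both hold it now, so it is stray. This shows $|\partial F|\le\ell\beta+\omega\le\ell(\beta+\omega)$. Therefore
\[\sw(A')-\sw(A)\le\frac\eta\ell\bigl(\theta\cdot\loose(F)-|\partial F|\bigr)\le0.\qedhere\]
\end{proof}

A tie of size $2$ only allows for paths and cycles, in which large sets can have small boundaries. A tie of size $3$ allows for expanders. This difference is the source of the trichotomy. Graphs of large girth play a related role in the lower bounds of \citet{HS} for set packing.

\begin{lemma}[Expanders with loose ends]\label{lem:expander}
There is a constant $0<h\le1$ such that, for each $N\ge2$, some bipartite graph with $N$ vertices and maximum degree at most $\ell=3$ satisfies $\loose(V)\ge N/2$ and $|\partial F|\ge h\cdot\min\{|F|,N-|F|\}$ for all $F$.
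\end{lemma}

\begin{proof}
For $N<10$ take a path. Otherwise write $N=5t+j$ with $t\ge2$ and $0\le j\le4$. There is an absolute constant $h_0>0$ such that some $3$-regular graph $H$ on $2t$ vertices satisfies $|\partial U|\ge h_0\min\{|U|,2t-|U|\}$ for all $U$. For large $t$ see \citet{B88}; for the finitely many other values any connected $3$-regular graph will do. Subdivide every edge of $H$ once, and attach a path of $j$ further vertices to one of the new vertices. The resulting graph is bipartite, has $N$ vertices and maximum degree $3$, and satisfies $\loose(V)=3t+j\ge N/2$.

Assign each subdividing vertex, with the attached path if there is one, to one end of its edge. This partitions the graph into connected \emph{cells} of at most $8$ vertices, one for each vertex of $H$, and each edge of $H$ corresponds to an edge between two cells. Given $F$, let $b=|\partial F|$. At most $b$ cells meet both $F$ and its complement. Let $U$ be the set of cells contained in $F$. Of the edges of $H$ leaving $U$, at most $3b$ lead to such split cells and at most $b$ to cells disjoint from $F$. So $\min\{|U|,2t-|U|\}\le4b/h_0$. Since $|F|\le8(|U|+b)$ and $N-|F|\le8(2t-|U|)$, we get $\min\{|F|,N-|F|\}\le8(4/h_0+1)\,b$.
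\end{proof}

\subsection{The Trichotomy}

We are now ready to prove our main result.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $\C$ be a class of submodular functions that contains all additive functions and is closed under copying. There is a constant $c>0$, depending only on $\C$, such that the following holds for all $2\le k<n$.
\begin{itemize}
\item[(i)] If all members of $\C$ are additive, then $\rho_\C(n,k)=1$.
\item[(ii)] If all members are gross substitutes functions but not all are additive, then
\[\frac ck\ \le\ \rho_\C(n,k)-1\ \le\ \frac1{k-1}.\]
\item[(iii)] If some member is not a gross substitutes function, then
\[c\cdot\frac{n-k}n\ \le\ \rho_\C(n,k)-1\ \le\ \frac{n-k}{n-2}.\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:xos}(c) with $q=1$. The upper bounds in (ii) and (iii) are Theorems~\ref{thm:gs} and~\ref{thm:submodular}.

In case (ii), some member has a tie of size $2$ by Lemma~\ref{lem:ties}. Apply Lemma~\ref{lem:graph} to a path with $N=k$ vertices. Here $\loose(V)=2$, and every non-empty $F$ with $|F|\le k-1$ has a boundary edge. We may thus take $\theta=1/2$, which gives $\rho_\C(n,k)\ge1+\gamma/k$.

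In case (iii), some member has a tie of size $3$. Take the graph of Lemma~\ref{lem:expander} with $N=n-1$. If $|F|\le k-1$, then $N-|F|\ge n-k$, and
\[|\partial F|\ \ge\ h\,\frac{|F|\,(N-|F|)}N\ \ge\ \frac{h(n-k)}{3n}\,\loose(F).\]
Lemma~\ref{lem:graph} with $\theta=h(n-k)/(3n)$ gives $\rho_\C(n,k)\ge1+\gamma h(n-k)/(6n)$.
\end{proof}

Suppose a system designer asks for a ratio of at most $1+\epsilon$. In cases (i) and (ii), deals among $1+\lceil1/\epsilon\rceil$ agents suffice. In case (iii) the protocol must have $k\ge(1-\epsilon/c)\,n$. Among the classes covered by the theorem, the gross substitutes functions are therefore the unique largest one for which deals of bounded size achieve every desired accuracy.

\section{Negotiation without Side Payments}\label{sec:nomoney}

For societies without money, \citet{EMST} consider \emph{cooperatively rational} deals, in which someone gains and nobody loses, and \emph{equitable} deals, which raise the lowest utility among the agents involved. Neither criterion admits guarantees like those above, even for additive utilities, as the familiar trading cycle shows. Let $n$ agents on a cycle value their own resource at $1$, their successor's at some large $W$, and all others at $0$. If every agent involved in a deal is to keep a positive utility, each must end with exactly one resource, which must be its successor's. All $n$ agents are then involved. So no $k$-lateral deal meets either criterion, although every utility could be multiplied by $W$. We therefore turn to a narrower domain.

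\subsection{A Counterexample for 0-1 Scenarios}

In a \emph{0-1 scenario} utilities are additive and each resource is worth $0$ or $1$ to each agent; in the latter case the agent \emph{wants} it. A \emph{simple Pareto-Pigou-Dalton deal} moves one resource and is either cooperatively rational or a \emph{Pigou-Dalton transfer}. The latter means that it preserves the sum of the two agents' utilities and strictly reduces their absolute difference. Let $\Lambda_j(A)$ be the sum of the $j$ smallest utilities under $A$. An allocation is \emph{Lorenz optimal} iff no other allocation increases some $\Lambda_j$ without decreasing any.

Theorem~9 of \citet{EMST} asserts that such deals always lead to a Lorenz optimal allocation in 0-1 scenarios. Consider, however, the following situation:
\begin{center}
\begin{tabular}{lll}\hline
 & wants & holds\\ \hline
agent 1 & $r_1,r_2$ & $r_1,r_2$\\
agent 2 & $r_2,r_3$ & $r_3$\\
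agent 3 & $r_3$ & nothing\\ \hline
\end{tabular}
\end{center}
The utilities are $\langle2,1,0\rangle$. Social welfare is maximal, so no deal is cooperatively rational. The only single-resource deals preserving welfare pass $r_2$ to agent~2 or $r_3$ to agent~3. Each merely exchanges two utility levels, so negotiation has terminated. Yet giving $r_i$ to agent $i$ yields the Lorenz dominating vector $\langle1,1,1\rangle$. The published proof overlooks that passing a resource from a richer to a poorer agent reduces inequality only if their utilities differ by at least $2$.

\subsection{Approximately Lorenz Optimal Outcomes}

The next theorem gives the guarantee that these deals do provide. The potential in its proof is of the kind used to design utilities for covering games \citep{G09,CPM}, and the layered example is adapted from selfish load balancing \citep{AART}.

\begin{theorem}[Lorenz guarantee in 0-1 scenarios]\label{thm:lorenz}
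In a 0-1 scenario, let $A$ admit no simple Pareto-Pigou-Dalton deal. Then, for every allocation $A^*$ and every $j$,
\[\Lambda_j(A^*)-\Lambda_j(A)\le\sw(A)/\mathrm{e}.\]
No constant smaller than $1/\mathrm{e}$ has this property for all numbers of agents.
\end{theorem}

\begin{proof}
Write $x_i=u_i(A)$ and $y_i=u_i(A^*)$. Under $A$, every resource wanted by anyone is held by an agent who wants it, as otherwise moving it would be cooperatively rational. In particular $\sw(A^*)\le\sw(A)$. If $i$ holds a resource wanted by $i'$, then $x_{i'}\ge x_i-1$, as otherwise moving it would be a Pigou-Dalton transfer. Let $\psi$ be any non-negative, non-increasing function on the non-negative integers. Summing over the resources that are wanted by their owners under $A^*$ gives
\begin{equation}\label{eq:potential}
\sum_i y_i\,\psi(x_i)\le\sum_i x_i\,\psi(x_i-1),
\end{equation}
where terms on the right with $x_i=0$ are read as $0$.

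Let $m$ be the $j$th smallest of the $y_i$. If $m=0$ there is nothing to prove, so let $m\ge1$ and $f(x)=\min\{x,m\}$. We have $\Lambda_j(A)\ge\sum_if(x_i)-(n-j)m$ and $\Lambda_j(A^*)=\sum_if(y_i)-(n-j)m$. Since $\sum_if(y_i)\le\sw(A)$, it suffices to show that $\sum_if(x_i)\ge(1-1/\mathrm{e})\sum_if(y_i)$.

For $0\le t\le1$, let $P_{x,t}$ be the sum of a binomial variable with parameters $x$ and $t$ and an independent Poisson variable with mean $m(1-t)$. The function $\psi(x)=\int_0^1\Pr[P_{x,t}<m]\,dt$ is non-negative and non-increasing. Since $f(z+1)-f(z)=[z<m]$, differentiating the binomial and Poisson probabilities gives
\[\frac{d}{dt}\,\Ex f(P_{x,t})=x\Pr[P_{x-1,t}<m]-m\Pr[P_{x,t}<m].\]
Integrating, $f(x)-\Ex f(P)=x\psi(x-1)-m\psi(x)$, where $P$ is Poisson with mean $m$. The case $x=0$ shows that $\Ex f(P)=m\psi(0)$. Thus $f(x)=x\psi(x-1)+m(\psi(0)-\psi(x))$. Using \eqref{eq:potential} and $f(y_i)=\min\{y_i,m\}$, we get
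\[\sum_if(x_i)\ \ge\ \sum_if(y_i)\psi(x_i)+\sum_if(y_i)\bigl(\psi(0)-\psi(x_i)\bigr)=\psi(0)\sum_if(y_i).\]
Write $P$ as a sum of $m$ independent Poisson variables with mean $1$. Then $f(P)$ is at least the number of non-zero summands, so $\psi(0)\ge1-1/\mathrm{e}$, as required.

For tightness, fix $H\ge2$ and arrange agents in layers $0,\dots,H$. Layer $t$ has $H!/t!$ agents, each holding $t$ resources that it wants. For $t\ge1$, layer $t$ holds as many resources as there are agents in layer $t-1$. Match them one to one, and let each resource be wanted by its holder and its matched agent only. As in the counterexample, welfare is maximal and every welfare-preserving move of one resource exchanges two utility levels, so no deal is possible. For $j=H!$ we have $\Lambda_j(A)=0$. Passing every resource to its matched agent gives utility $1$ to everyone except the one agent in layer $H$, so $\Lambda_j(A^*)=H!-1$. Finally $\sw(A)=H!\sum_{t=0}^{H-1}1/t!$, and $(H!-1)/\sw(A)$ tends to $1/\mathrm{e}$.
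\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have measured how much of the convergence theory of \citet{EMST} survives when deals are confined to small groups. For normalised, monotonic utility functions and $2\le k<n$, the results are as follows:
\begin{itemize}
\item With side payments, the welfare ratio is exactly $k/(k-1)$ for \emph{gross substitutes}, $1+(n-k)/(n-2)$ for \emph{submodular}, $(n-1)/(k-1)$ for \emph{XOS}, and $\lceil(n-1)/(k-1)\rceil$ for \emph{subadditive} functions. For \emph{positively $q$-additive} functions it is finite iff $k>q$, and then also known exactly (Theorems~\ref{thm:xos}--\ref{thm:gs}).
\item For a class of submodular functions that contains the additive ones and is closed under copying, the ratio exceeds $1$ by $0$, $\Theta(1/k)$, or $\Theta((n-k)/n)$. The boundaries are additivity and gross substitutability (Theorem~\ref{thm:trichotomy}).
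\item In 0-1 scenarios, \emph{simple Pareto-Pigou-Dalton deals} need not reach a Lorenz optimal allocation. The shortfall is at most a fraction $1/\mathrm{e}$ of social welfare, and large societies can approach this bound (Theorem~\ref{thm:lorenz}).
\end{itemize}

Our classification stops at the submodular functions. Lemma~\ref{lem:graph} does not use submodularity, so the lower bound in case (iii) applies to any monotonic function with a tie of size $3$. Complementarity between just two resources, however, need not produce such a tie. It remains open which classes with complementarities allow groups of bounded size to negotiate nearly optimal allocations.

\end{document}
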